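# Shortest-First Priority Can Sustain Congestion Waves in Multi-Stage Care with Reentrance: A Sharp Load Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a queue in which patients need up to $R$ nurse visits and rest between visits. Arrivals are Poisson, durations are independent, visit durations have an exponential moment, and service is non-idling and non-preemptive. We call a priority rule safe at load $\rho<1$ if, for every patient mix and all visit durations with that load, the mean queue per nurse is bounded uniformly over the rest distributions and the number of nurses. We prove that the shortest-first rule is safe if and only if $\rho\le 1/R$. Every rule is safe in this range, so no rule has a lower threshold. The longest-first rule is safe at every load below one, and it is the only static ranking by remaining visits with this property. The lower bounds use pathways in which short visits precede a long one and rests are nearly constant. On such pathways, above the threshold, shortest-first gathers patients into self-sustaining waves. Its long-run cost then exceeds that of longest-first by a factor that grows at least linearly in the rest length, even when all patients have the same holding cost.

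## 1 INTRODUCTION

A hospital patient needs a nurse several times during a stay and rests in bed between requests. A visit takes minutes, while a rest can take hours. Staffing decisions often assume that moderate utilization keeps waits on the scale of a visit. Long rests seem to support this assumption, since a queue should have cleared well before the patients in it come back.

Liu, Lu, and Shi [8] ask how a nurse should rank patients in this setting. They compare serving the patient with the fewest remaining visits (shortest-first, SF) with serving the patient with the most (longest-first, LF). For two patients with deterministic stage durations and no arrivals, they show that SF is at least as good when holding costs are equal. Their simulations with geometric durations suggest that this ranking carries over to a unit with ongoing arrivals.

In this paper, we show that ongoing arrivals can reverse the ranking by an unbounded factor, and we find the exact load above which this can happen. Under SF, a run of long final visits holds back patients at every earlier stage. They are released together and, if rests are regular, they return together to form later runs. With $R$ stages, this feedback can sustain itself at every load above $1/R$. The system remains stable, but its long-run mean wait is of the order of a rest. We also prove that mean waits stay bounded, whatever the rests, under every rule at loads up to $1/R$ and under LF at all loads below one.

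Our work is most closely related to research on queues with reentry. The Erlang-R model [12] addresses staffing. Priorities are studied in heavy traffic in [7], and for two classes with delayed returns in [5]. In reentrant lines, SF and LF are known as last-buffer-first and first-buffer-first. Some disciplines destabilize networks with several stations [2, 9], but these two are stable at all subcritical loads [4, 9]. Our results separate them at a single station.

Several of our ideas have precedents. Charny and Le Boudec [3] bound worst-case network delays below a utilization set by the hop count, and our bound for $\rho\le1/R$ is a stochastic version of their fixed-point argument. Our bound for LF propagates burstiness from stage to stage, as in [11]. The bunching resembles acknowledgment compression in data networks [13]. Synchronization also occurs in large closed networks [10] and in memory-constrained language-model serving [1]. Comparing the chances of entering and leaving a regime is the method of Freidlin and Wentzell [6]. To our knowledge, the sharp threshold for SF under Poisson arrivals and the characterization of LF are new.

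Section 2 describes the model, and Section 3 states the results on priority rules. Section 4 draws consequences for staffing, Section 5 gives a numerical example, and Section 6 concludes. All proofs are in the appendices.

## 2 The Model

We use a continuous-time version of the model in [8]. As in the two-patient system there, durations may depend on the stage.

**System dynamics and states.** A team of $I\ge1$ nurses shares one queue. The case $I=1$ is the priority problem of a single nurse. The system starts empty, and patients arrive as a Poisson process of rate $\lambda I$. With probability $\theta_z$, a patient has type $z\in\{1,\dots,R\}$ and needs $z$ visits. She requests the first on arrival, rests after every visit but the last, and requests the next visit when the rest ends. She is *needy* from a request until the end of that visit.

The $i$th visit of a type $z$ patient has *class* $c=(z,i)$. We write $i_c=i$, and we write $r_c=z-i+1$ for the number of remaining visits. Types with $\theta_z=0$ are omitted.

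A class $c$ visit lasts $S_c>0$, where $Ee^{\vartheta S_c}<\infty$ for some $\vartheta>0$. The rest after it lasts $D_c\in[0,\infty)$ and has an arbitrary law. All durations are independent of each other and of the arrivals. Put
$$\lambda_c=\lambda\theta_z,\qquad \rho_c=\lambda_cES_c,\qquad \rho=\sum_c\rho_c<1 .$$
The load $\rho$ does not depend on the rests.

**Priority decisions.** A *rule* selects the waiting request that a free nurse takes next. Throughout, rules never interrupt a visit and never leave a nurse free while a request waits. They may use the observed history, including requests made at the current instant. They do not know durations or arrivals in advance. A request *waits at time $t$* if it was made by $t$ and its visit starts after $t$.

A *static rule* follows a fixed strict ranking of the values $r=1,\dots,R$, and chooses arbitrarily among requests with the same $r$. SF ranks smaller values first, and LF ranks larger values first.

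**Costs.** Let $X_r(t)$ be the number of needy patients with $r$ remaining visits. As in [8], each incurs cost at rate $r^a$ for a fixed $a\in[0,\infty)$. Let $\overline J^{\pi}$ and $\underline J^{\pi}$ be the upper and lower limits, as $T\to\infty$, of
$$\frac1T\,E\int_0^T\sum_{r=1}^R r^aX_r(t)\,dt$$
under rule $\pi$. Since $1\le r^a\le R^a$, it suffices to estimate the number of needy patients.

## 3 Priority discipline decision problem

Fix $R$. A rule $\pi$ is **safe at load $\rho$** if, for every choice of $\lambda$, $\theta$ and visit-duration laws with load $\rho$, the cost per nurse $\overline J^\pi/I$ is bounded over all rest laws and all $I$.

**Theorem 1.** *Let $R\ge2$, $0<\rho<1$ and $a\ge0$.*

1. *LF is safe at load $\rho$.*
2. *If $\rho\le1/R$, every rule is safe at load $\rho$.*
3. *If $\rho>1/R$, SF is not safe at load $\rho$.*
4. *If $\rho>1/2$, no static rule other than LF is safe at load $\rho$.*

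*The failures in parts 3 and 4 occur for every fixed $I$, and with deterministic durations.*

The two rules of [8] therefore lie at opposite extremes, whatever the value of $a$. Theorem 1 follows from the two bounds below.

### 3.1 Bounds that do not depend on the rests

**Theorem 2.** *Suppose that the rule is LF, or that the rule is arbitrary and $\sum_c i_c\rho_c<1$. Then*
$$\sup_{t\ge0}E\sum_rX_r(t)\le CI,$$
*where $C$ depends only on $R$, $\lambda$, $\theta$ and the visit-duration laws.*

Under LF, a patient's rank falls with each visit. A burst of returning patients thus cannot hold back the stages that produced it. Other rules allow such feedback, and the condition $\sum_c i_c\rho_c<1$ makes it contract.

### 3.2 Congestion waves

Let $1\le H<R$. In an **$(H,\eta,n)$-pathway**, all patients have the same type, and the following hold almost surely.

- The first $H$ visits are *short*: each lasts at most $\eta$.
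- Visit $H+1$ is *long*: its duration lies in $[1,2]$.
- The rest before the long visit lies in $[(1-\eta)n,n]$, and earlier rests lie in $[n,(1+\eta)n]$.
- Any further visits, up to $R$ in all, last at most $\eta$ each and are preceded by rests of length zero.

The basic example is a series of brief checks, separated by rests of exactly $n$, that ends with a discharge procedure.

A rule **favors late visits** if it has two properties. None of the first $H$ visits starts while a long request waits, and none of the first $H-1$ starts while a request for visit $H$ waits. SF has both.

**Theorem 3.** *Let $1\le H<R$ and $1/(H+1)<\rho<1$. There are $\eta,c_0,n_0>0$, depending only on $R$, $H$ and $\rho$, with the following property. For every $n\ge n_0$, every $I$, every $(H,\eta,n)$-pathway with load $\rho$, and every rule $\pi$ that favors late visits,*
$$\underline J^\pi\ge c_0\,nI .$$
*If all visits last at least $s_0>0$, then also $\overline J^\pi\le C\,nI$, where $C$ depends only on $R$, $\rho$, $a$ and $s_0$.*

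To see where the threshold comes from, take rests of length one and neglect the short visits. Call a stretch during which long requests wait a *block*. Patients released at the end of a block return one time unit later and start the next block.

Let $B_k$ be the length of block $k$. It serves the patients who arrived during block $k-H$, together with those from the following gap who have since been caught by a block. This suggests
$$B_k=\rho\big(B_{k-H}+\min\{1,\;B_{k-H+1}+\dots+B_k\}\big).\tag{1}$$
Small blocks grow exactly when $(H+1)\rho>1$, and they then approach length $\rho/(1-\rho)$. The nurses end up alternating between a block and an almost idle gap as long as a rest.

The existence of this cycle does not determine the long-run cost, because the stochastic system can leave it. We show that a small surge of arrivals takes a calm system into the cycle. Such a surge is exponentially more likely than a fluctuation large enough to break the cycle, so calm periods are rare.

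The effect does not require unequal visit durations.

**Corollary 4.** *For every $\rho\in(0,1)$, there is a single-type pathway with load $\rho$ in which all visits have the same deterministic length, every rest is $0$ or $n$, and*
$$\underline J^{\mathrm{SF}}\ge c_1n\,\overline J^{\mathrm{LF}}$$
*for all $I$ and all sufficiently large $n$. The number of visits depends only on $\rho$, and $c_1>0$ depends only on $\rho$ and $a$.*

## 4 Nurse staffing and assignment

Suppose that patients bring enough work to occupy $\rho I$ nurses. Under LF, any staffing above this level gives a delay bound that is independent of the rests. Under SF, the same guarantee for all pathways with up to $R$ visits requires $R$ times this level.

Pooling does not remove the difference, because the constants in Theorems 2 and 3 do not depend on $I$. Uniform random assignment to dedicated nurses, the baseline in [8], does not remove it either. That assignment produces independent copies of the system with $I=1$.

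## 5 A numerical example

The cycle can be checked by hand at moderate parameter values. Take one nurse, three visits of 1, 1 and 20 minutes, rests of 119 minutes, and one arrival every 40 minutes. The load is $0.55$. SF admits the following schedule with period 240.

| Visit | Request times | Start times | Total wait |
|---|---|---|---|
| Third | 0, 1, 2, 3, 4, 5 | 0, 20, 40, 60, 80, 100 | 285 |
| Second | 6, 7, 8, 10, 50, 90 | 120, 121, 122, 123, 124, 125 | 564 |
| First | 10, 50, 90, 130, 170, 210 | 126, 127, 128, 130, 170, 210 | 231 |

The average patient waits 180 minutes in total. Under LF from an empty start, each patient waits 2 minutes. This example uses periodic arrivals and serves only to illustrate the mechanism.

## 6 Conclusions and Future Work

Shortest-first keeps delays bounded uniformly in the rests, for all pathways with up to $R$ visits, exactly when the load is at most $1/R$. Longest-first is the only static rule that does so at every load below one.

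The lower bound has two limitations. It needs nearly constant rests, so it does not cover the geometric rests simulated in [8]. Its constants are also small, and the proof bounds the time until waves appear only by an exponential in $nI$. Future work could address these points and determine whether the state-dependent assignment rules of [8] suppress the waves.

## Appendix A Proof of Theorem 2

### A.1 Notation

Fix a finite horizon $T$ and $\nu\in(0,1]$. Constants $C$ depend only on the quantities listed in Theorem 2. Constants $C_\nu$ may also depend on $\nu$.

For real $s\le u$, define:

- $A_c(s,u)$, the number of class $c$ requests in $[s,u]$, divided by $\lambda_cI$;
- $U_c(s,u)$, the number of class $c$ completions in $[s,u]$, divided by $\lambda_cI$;
- $W_c(s,u)$, the total duration of the class $c$ visits requested in $[s,u]$, divided by $\rho_cI$.

Such a function $G$ has *envelope* $(\epsilon,m)$ if
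$$E\sup_{s\le u\le t}\big[G(s,u)-(u-s)-\epsilon(t-s)\big]^+\le m\qquad\text{for all }t\le T.$$

A set $\mathcal K$ of classes is *protected* if no visit outside $\mathcal K$ starts while a request in $\mathcal K$ waits. Its *age* is
$$y(v)=v-\sup\{s\le v:\text{no request in }\mathcal K\text{ waits at }s\}.$$
The age has envelope $(\epsilon,m)$ if $E\sup_{v\le t}[y(v)-\epsilon(t-v)]\le m$ for all $t\le T$. In both senses, an envelope remains valid when $\epsilon$ increases.

### A.2 Propagation of envelopes

**Lemma 5.** *Let $\epsilon\le1$.*

*(a) If $i_c=1$, then $A_c$ has envelope $(3\nu,C_\nu)$.*

*(b) If $A_c$ has envelope $(\epsilon,m)$, then $W_c$ has envelope $(\epsilon+3\nu,(1+\nu)m+C_\nu)$.*

*(c) If $U_c$ has envelope $(\epsilon,m)$ and class $c'$ follows $c$, then $A_{c'}$ has envelope $(\epsilon+3\nu,(1+\nu)m+C_\nu)$.*

*Proof.* Let $G$ be the function to be bounded, and take $\epsilon=m=0$ in (a). In the three cases, let $\Lambda(s,u)$ be, respectively,
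$$u-s,\qquad A_c(s,u),\qquad \int U_c(s-x,u-x)\,P(D_c\in dx).$$
In each case $\Lambda$ has envelope $(\epsilon,m)$. For (c), apply the envelope of $U_c$ at time $t-x$ and integrate over $x$.

There is $\vartheta>0$, independent of $I$ and the rest laws, such that for fixed $s\le u$,
$$E\exp\{\vartheta I[G(s,u)-(1+\nu)\Lambda(s,u)]\}\le1.\tag{2}$$
In (a), this follows from the Poisson generating function.

In (b), list the class $c$ requests in order. Each duration is independent of its request time and of the earlier request times and durations. Also, $Ee^{h(S_c-(1+\nu)ES_c)}\le1$ for small $h>0$. The partial products of these exponentials, over requests that fall in $[s,u]$, form a nonnegative supermartingale. Fatou's lemma gives (2).

In (c), argue in the same way with completions. Let $p$ be the conditional probability that the following rest ends in $[s,u]$. The corresponding factor has conditional mean at most $\exp\{p(e^h-1-(1+\nu)h)\}$, which is at most one for small $h$.

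Fix $t$, and take the following supremum over integers:
$$\zeta=\sup_{0\le j\le l}\big[G(t-l,t-j)-(1+\nu)\Lambda(t-l,t-j)-\nu l\big]^+ .$$
By (2), $E\zeta\le\sum_{l\ge0}(l+1)e^{-\vartheta\nu l}/\vartheta\le C_\nu$. Let $\xi$ be the supremum that defines the envelope of $\Lambda$ at $t$. Rounding $[s,u]$ outward to the grid gives
$$G(s,u)\le(u-s)+(\epsilon+3\nu)(t-s)+(1+\nu)\xi+\zeta+7 .$$
Taking expectations proves the lemma. ∎

**Lemma 6.** *Let $\mathcal K$ be protected, with age $y$.*

*(a) Let $c\in\mathcal K$. Suppose that $A_c$ and $y$ have envelopes $(\epsilon,m)$ and $(\epsilon',m')$, with $\epsilon,\epsilon'\le1$. Then $U_c$ has envelope*
$$\big(\epsilon+(1+\epsilon)\epsilon',\ m+(1+\epsilon)m'+C\big).$$
*The mean number of class $c$ requests waiting at any $t\le T$ is at most $\lambda_cI(m+2m')$.*

*(b) Suppose that $W_c$ has envelope $(\epsilon_c,m_c)$ for each $c\in\mathcal K$, and that $\omega=1-\nu-\sum_{\mathcal K}\rho_c(1+\epsilon_c)>0$. Then $y$ has envelope*
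$$\Big(\frac{\nu+\sum_{\mathcal K}\rho_c\epsilon_c}{\omega},\ \frac{C_\nu+\sum_{\mathcal K}\rho_cm_c}{\omega}\Big).$$

*Proof.* A visit in $\mathcal K$ that is requested before $v-y(v)$ starts by $v-y(v)$. We use this in both parts.

(a) Put $v=s-1$. At most $I$ visits are in progress at $v$, so
$$U_c(s,u)\le1/\lambda_c+A_c(v-y(v),u).$$
The number waiting at $t$ is at most $\lambda_cIA_c(t-y(t),t)$. Substituting the two envelopes proves both claims.

(b) Let $V(s)$ be the total remaining duration of the visits in progress at $s$, divided by $I$. Fix $t$. For one nurse, let $M_l$ be the longest visit that she starts in $(t-l-1,t-l]$. At any $s\le t$, her current visit has remaining duration at most
$$\nu(t-s)+\sum_{l\ge0}(M_l-\nu l)^+ .$$
Every visit exceeds some fixed positive length with conditional probability at least $1/2$. Hence her mean number of starts in a unit interval is at most $C$, and
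$$E(M_l-\nu l)^+\le C\max_cE(S_c-\nu l)^+ .$$
These terms are summable. Averaging over nurses gives $V(s)\le\nu(t-s)+\zeta$ for all $s\le t$, where $E\zeta\le C_\nu$.

Now let $v\le t$ and $s=v-y(v)$. All nurses are busy on $(s,v]$. Every visit started there belongs to $\mathcal K$ and was requested in $[s,v]$. Therefore
$$y(v)\le V(s)+\sum_{\mathcal K}\rho_cW_c(s,v).$$
Substitute the envelopes, write $t-s=t-v+y(v)$, and solve for $y(v)$. ∎

### A.3 Completion of the proof

**Longest-first.** Each set $\mathcal K_r=\{c:r_c\ge r\}$ is protected. We show by downward induction on $r$ that $A_c$ has an envelope $(C\nu,C_\nu)$ for all $c\in\mathcal K_r$, provided $\nu$ is small. For $r=R$, this is Lemma 5(a).

Given the claim for $r$, Lemmas 5(b) and 6(b) give an envelope of the same form for the age of $\mathcal K_r$. Here $\omega>0$ for small $\nu$, because $\rho<1$. Lemmas 6(a) and 5(c) then give such an envelope for the requests of every class that follows a class in $\mathcal K_r$. All other classes in $\mathcal K_{r-1}$ are first visits, so the induction continues.

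There are only $R$ steps, so one small $\nu$ suffices for all of them. Lemma 6(a) now bounds the mean number waiting by $CI$.

**Arbitrary rules.** The set of all classes is protected. Let $y$ be its age. The hypothesis is equivalent to
$$\chi:=\frac{\sum_c(i_c-1)\rho_c}{1-\rho}<1 .$$
Take a small $\epsilon>0$ and $\nu=\epsilon^2$. Let $m\le T$ be the least number for which $y$ has envelope $(\epsilon,m)$. By Lemmas 5 and 6(a) and induction on $i_c$, each $W_c$ has envelope
$$\big((i_c-1+C\epsilon)\epsilon,\ (i_c-1+C\epsilon)m+C_\nu\big).$$
By Lemma 6(b), $y$ has envelope $(\chi'\epsilon,\chi'm+C_\nu)$, where $\chi'=\chi+C\epsilon$. Fix $\epsilon$ so that $\chi'<1$. Minimality gives $m\le\chi'm+C_\nu$, so $m\le C_\nu/(1-\chi')$. Lemma 6(a) again bounds the mean number waiting by $CI$.

In both cases, at most $I$ more patients are in service, and the bound does not depend on $T$. ∎

## Appendix B Proof of Theorem 3

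### B.1 Notation

In this appendix, constants $C$ and those in $O(\cdot)$ depend only on $R$, $H$ and $\rho$. Put $b=\rho/(1-\rho)$, so that $Hb>1$. Put $\ell_0=\min\{1,b/2\}$, and fix $\tau\in(0,\ell_0]$ with
$$H(b-\tau)\ge1+\tau .\tag{3}$$
We use small parameters $\delta<\sigma\le\min\{\rho,1-\rho\}/4$, to be chosen below. We take $\eta=\delta/(2R)$ and $n\ge2/\delta$.

Measure time in units of $n$ and work in units of $N=nI$. The team then works at unit rate whenever a request waits. Draw all durations of a patient at her arrival time $t_p$, without revealing them to the rule. Her *mass* is the work of her long visit, and it lies in $[1/N,2/N]$. In these units:

- each visit lasts at most $\delta$;
- any $I$ visits carry at most $\delta$ work;
- a patient's other visits together carry at most $\delta$ times her mass;
- the rest before the long visit lies in $[1-\delta,1]$, and earlier rests lie in $[1,1+\delta]$.

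Arrivals are *$\Delta$-regular* on an interval if every subinterval of length $h\le1$ receives mass within $\Delta$ of $\rho h$. Let $Q(t)$ be the mass of the needy patients. A time $t\ge2R$ is **calm** if arrivals are $\delta$-regular on $(t-2R,t]$ and
$$\int_{t-2R}^tQ(s)\,ds\le\delta^2 .$$

We use the following fact repeatedly.

**Clearing bound.** *Suppose that the work waiting or in progress at time $s$ is at most $x$. Suppose also that every subinterval of $(s,w)$ of length $h$ receives requests for at most $\rho h+x$ work. Then any subinterval of $[s,w)$ throughout which someone waits has length at most $(2x+\delta)/(1-\rho)$.*

To see this, extend the subinterval to the left as far as possible within $[s,w)$, and let $h$ be its length. It inherits at most $x+\delta$ work, so $h\le x+\delta+\rho h+x$.

Sections B.2 to B.4 are deterministic. We shift time so that $0$ is calm, and we assume that exactly $\lceil\sigma N\rceil$ patients arrive in $(0,\delta]$. They form the *surge*, whose mass is $\sigma'\in[\sigma,4\sigma]$. We also assume that arrivals are $\delta$-regular on $(\delta,L]$, for an integer $L\ge4R$ chosen below.

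### B.2 The first block

Let $Z_0$ be the set of patients who were needy for more than $\delta$ time during $[-2R,0]$. Its mass is at most $\delta$. Any other patient present during $[-1,0]$ arrived after $-2R$, because her rests total at most $H(1+\delta)$. If she is needy at time $0$, she arrived within $O(\delta)$ of one of $0,-1,\dots,-H$. Thus the work waiting or in progress at time $0$ is $O(\delta)$.

We claim that each patient outside $Z_0$ who is present after time $-1$ accumulates only $O(\delta)$ needy time up to $H-\delta$. This holds up to time $0$. Suppose that it holds up to $v$, and put $v'=\min\{v+1/2,H-\delta\}$.

The first $H$ rests exceed $1/2$. So if such a patient requests visit $i\le H+1$ by time $v'$, she does so at time $t_p+i-1+O(\delta)$. No surge patient requests a long visit by $H-\delta$. By regularity, each subinterval of $(0,v')$ of length $h$ receives requests for at most $\rho h+O(\delta)$ work. The clearing bound extends the claim to $v'$. At most $2H$ such steps prove it.

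The surge patients therefore request their long visits at times $H+O(\delta)$. Let $g_0$ be the last of these times. The claim also holds up to $g_0$. For $j<0$, put $g_j=g_0+j$ and $B_j=0$.

Enlarge $Z_0$ to a set $Z$ by adding the non-surge patients who arrive within $C_1\delta$ of one of $g_{-H},\dots,g_0$, where $C_1$ is a large constant. The total work of $Z$ is $O(\delta)$. Call the patients outside $Z$ *ordinary*.

For $k\ge0$, define recursively:

- $f_k$, the first time from $g_k$ on at which no long request waits;
- $d_k$, the first time from $g_k$ on at which no long request and no request for visit $H$ waits;
- $B_k=d_k-g_k$ and $g_{k+1}=d_k+1$.

The rule favors late visits. Hence none of the first $H$ visits starts in $[g_k,f_k)$, and none of the first $H-1$ starts in $[g_k,d_k)$.

For $j\ge-H$, the *cohort* $\mathcal C_j$ consists of the ordinary patients whose first visit starts in $[g_j,g_{j+1})$. We place the whole surge in $\mathcal C_{-H}$. Given error bounds $\varepsilon_l$ for $l<k$, **property $\mathrm P_k$** consists of three statements.

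**(P1)** For $-H-1\le l<k$, every ordinary patient who arrives before $g_{l+1}-\varepsilon_l$ starts her first visit before $g_{l+1}$.

**(P2)** For $k-H\le j<k$, each $p\in\mathcal C_j$ requests visit $k-j+1$ at time $g_k+x_p$, where
$$\big|x_p-(t_p-g_j-B_j-\dots-B_{k-1})^+\big|\le\varepsilon_j+\dots+\varepsilon_{k-1}.$$
If $j>k-H$, then also $x_p\ge0$.

**(P3)** Every other ordinary patient who started her first visit before $g_k$ has left by $g_k$.

Property $\mathrm P_0$ holds with $\varepsilon_l=C_0\delta$ for $l<0$ and a large constant $C_0$. Statement (P1) follows directly from the claim. A non-surge member of $\mathcal C_j$ arrived in $[g_j+C_1\delta,g_{j+1}-C_1\delta]$. She therefore finishes visit $-j$ before $g_0$ and requests the next one at time $t_p-j+O(\delta)\ge g_0$. For surge patients, both $x_p$ and $t_p-g_{-H}$ are $O(\delta)$. Finally, the patients in (P3) arrived before $g_{-H}-C_1\delta$, so they leave by $g_0$.

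### B.3 From one block to the next

Define the increasing Lipschitz map
$$\Gamma(x_1,\dots,x_H)=\min\{\rho(1+x_1),\ b(x_1+\dots+x_H)\}.$$
Solving (1) for $B_k$ gives $B_k=\Gamma(B_{k-H},\dots,B_{k-1})$.

**Lemma 7.** *There is a constant $c_*\in(0,\rho/4]$ with the following property. Suppose that $\mathrm P_k$ holds and that $B_l\le b+1$ for $l<k$. Suppose that the non-surge arrivals are $\Delta$-regular on $(-2R,g_k+b+3]$, where $\Delta\ge\delta$. Put*
$$\varepsilon=\Delta+\sum_{l=k-H-1}^{k-1}\varepsilon_l,\qquad
\beta=\begin{cases}\sigma,&k=0,\\ \min\{1,B_{k-1}\},&k\ge1,\end{cases}$$
*and suppose that $\varepsilon\le c_*\beta$.*

*(a) Property $\mathrm P_{k+1}$ holds with $\varepsilon_k=O(\varepsilon)$. Both $f_k-g_k$ and $B_k$ equal $x^*+O(\varepsilon)$, where $x^*=\sigma'/(1-\rho)$ if $k=0$, and $x^*=\Gamma(B_{k-H},\dots,B_{k-1})$ otherwise.*

*(b) If $B_{k-H},\dots,B_{k-1}$ all lie in $[b-\tau,b+\tau]$, then so do $f_k-g_k$ and $B_k$. In this case we may take $\varepsilon_k=O(\delta)$.*

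Part (b) says that errors stop accumulating once the wave has reached full size.

*Proof.* Put $j=k-H$ and $\Sigma=B_j+\dots+B_{k-1}$. We take $c_*$ small enough for each comparison below.

**Step 1: the long requests.** Let $\widehat F(x)$ be the mass of the patients in $\mathcal C_j$ who request their long visit by $g_k+x$. Put
$$F(x)=\sigma'\mathbf 1_{\{k=0\}}+\rho\min\{1+B_j,\ \Sigma+x\}.$$
By (P1), $\mathcal C_j$ contains all ordinary arrivals in $[g_j,g_{j+1}-\varepsilon)$. Apart from the surge, it contains only arrivals in $[g_j-\varepsilon,g_{j+1})$. Thus (P2) and regularity give
$$\widehat F(x)=0\quad(x<-\varepsilon),\qquad \widehat F(x)=F(x)+O(\varepsilon)\quad(x\ge\varepsilon).\tag{4}$$
The map $F$ is increasing and $\rho$-Lipschitz. Its fixed point is $x^*$, and $\rho\beta\le x^*\le b+1$.

We also need
$$\widehat F(0)\ge\rho\beta/2-O(\varepsilon).\tag{5}$$
For $k=0$, the surge gives this. For $k\ge1$, consider the ordinary arrivals in $[g_j,g_j+\beta/2]$. They request visit $H$ by $g_{k-1}+\beta/2+\varepsilon<d_{k-1}$. This is immediate if $H=1$. Otherwise it follows from (P2) at the preceding step, since the lemma is applied to $k=0,1,\dots$ in turn.

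By the definition of $d_{k-1}$, these patients have all started visit $H$ by that time. All but at most $I$ have also finished it, and those who have finished request their long visits by $d_{k-1}+1=g_k$. This proves (5).

**Step 2: the length of the block.** Suppose that no long request waits at $g_k+x$, where $x\ge0$. Then every visit counted in $\widehat F(x)$ has started within $[g_k-\varepsilon,g_k+x]$. Hence
$$\widehat F(x)\le x+\varepsilon+\delta .$$
By (5), this is impossible for $x\le\varepsilon$. For $x>\varepsilon$, it forces $x\ge x^*-O(\varepsilon)$ by (4), since $F(x)-x\ge(1-\rho)(x^*-x)$ for $x\le x^*$. Therefore $f_k>g_k+\varepsilon$ and $f_k-g_k\ge x^*-O(\varepsilon)$.

For $j<j'<k$, a member of $\mathcal C_{j'}$ requests short visit $k-j'+1$ at or after $g_k$. She cannot start it before $f_k$. The same holds for any first visit not started before $g_k$. None of these patients can make a further request before
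$$w=f_k+1-\delta .$$
Together with (P3), this shows that the only ordinary long visits available in $[g_k,w)$ are those of $\mathcal C_j$.

All other work available from $g_k$ until $\min\{w,g_k+b+3\}$ totals $O(\delta)$. Indeed, it consists of the work of $Z$ and of the non-long visits of patients whose total mass is $O(1)$.

For $\varepsilon\le x\le\min\{f_k-g_k,b+2\}$, all nurses are busy on $[g_k,g_k+x)$. Hence
$$x\le\widehat F(x)+O(\delta)\le F(x)+O(\varepsilon),$$
which forces $x\le x^*+O(\varepsilon)<b+2$. We conclude that
$$f_k-g_k=x^*+O(\varepsilon)\ge\rho\beta/2,\qquad w\le g_k+b+3.\tag{6}$$

**Step 3: the gap after the block.** At $f_k$, the work waiting or in progress is $O(\delta)$. By (4), a subinterval of $(f_k,w)$ of length $h$ receives requests for at most $\rho h+O(\varepsilon)$ work. By the clearing bound, there is $\ell=O(\varepsilon)$, with $\ell\ge\delta$, such that
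$$\text{every closed subinterval of }[f_k,w)\text{ of length }\ell\text{ contains a time at which nobody waits.}\tag{7}$$
If all of $\mathcal C_j$ has requested its long visits by $f_k$, only $O(\delta)$ further work is requested before $w$. In that case we may take $\ell=O(\delta)$.

By (7), $f_k\le d_k\le f_k+\ell$. Thus $B_k=x^*+O(\varepsilon)$ and $w<g_{k+1}\le w+2\ell$.

**Step 4: property $\mathrm P_{k+1}$.** Set $\varepsilon_k=5\ell$. By (7), everyone who arrives before $w-\ell$ starts her first visit before $w$. This gives (P1).

Every request described in (P2) is made by $g_k+1+\varepsilon$. By (6), this is more than $R(\ell+\delta)$ before $w$. Applying (7) at most $R$ times shows that all of $\mathcal C_j$ leaves before $w$. This gives (P3).

Now let $p\in\mathcal C_{j'}$ with $j<j'\le k$. Let $q$ and $u$ be the request time and start time of her visit $k-j'+1$. If $q<w-\ell$, then (7) gives
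$$\max\{q,f_k\}\le u\le\max\{q,f_k\}+\ell .$$
Otherwise $j'=k$, and $q\le u<g_{k+1}\le q+3\ell$. In both cases $|u-\max\{q,d_k\}|\le3\ell$. Her next request time $q'$ is within $2\delta$ of $u+1$, so
$$\big|(q'-g_{k+1})-(q-g_k-B_k)^+\big|\le\varepsilon_k .$$
The map $x\mapsto(x-B_k)^+$ is 1-Lipschitz, and $(x^+-B_k)^+=(x-B_k)^+$. This gives the estimate in (P2).

If $j'>k+1-H$, this visit is one of the first $H-1$. It then starts at or after $d_k$ and is followed by a rest of at least one. Hence $q'\ge g_{k+1}$. This completes part (a).

**Step 5: a wave of full size.** Under the hypothesis of (b), inequality (3) gives $b\Sigma\ge b(1+\tau)\ge\rho(1+B_j)$. Hence $x^*=\rho(1+B_j)$ and $|x^*-b|\le\rho\tau$. Since $\varepsilon\le c_*$, both $f_k-g_k$ and $B_k$ lie within $\tau$ of $b$.

By (P2) and (3), each $p\in\mathcal C_j$ satisfies
$$x_p\le\big(1-(H-1)(b-\tau)\big)^++\varepsilon\le b-2\tau+\varepsilon\le f_k-g_k .$$
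Step 3 therefore allows $\ell=O(\delta)$. ∎

### B.4 Growth and persistence

Put $\delta_0=c_*\ell_0/6$. This constant does not depend on $\sigma$.

**Lemma 8.** *There is a constant $\alpha\ge2$ with the following property. For every sufficiently small $\sigma$, with $\delta=\sigma^\alpha$, the integer $L$ can be chosen, independently of $n$ and $I$, as follows. If $M\ge L$ and arrivals are also $\delta_0$-regular on $(\delta,2M]$, then no time in $[L,M]$ is calm.*

*Proof.* **The ideal recursion.** Put $\bar B_k=0$ for $k<0$ and $\bar B_0=\sigma'/(1-\rho)$. For $k\ge1$, put $\bar B_k=\Gamma(\bar B_{k-H},\dots,\bar B_{k-1})$. All terms are at most $b$. Since $\bar B_k\ge\rho\min\{1,\bar B_{k-1}\}$, the terms $\bar B_0,\dots,\bar B_{H-1}$ are at least $\rho^H\sigma$.

Let $\phi(x)=\min\{\rho(1+x),Hbx\}$. If $H$ consecutive terms are at least $x\in(0,b]$, then all later terms are at least $\phi(x)\ge x$. Because $Hb>1$, the ratio $\phi(x)/x$ is at least a constant greater than one on $(0,b-\tau/2]$.

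Thus $\bar B_k\ge\rho^H\sigma$ for all $k\ge0$. Moreover, for some $K=O(\log(1/\sigma))$ that does not depend on $\sigma'$,
$$\bar B_{K-H+1},\dots,\bar B_K\in[b-\tau/2,b].$$
Set $L=\lceil(K+2)(b+3)\rceil+4R$.

**Growth.** The non-surge arrivals are $3\delta$-regular on $(-2R,L]$. Apply Lemma 7(a) with $\Delta=3\delta$ to $k=0,\dots,K$. Since $\Gamma$ is Lipschitz, induction gives
$$\varepsilon_k+|B_k-\bar B_k|\le C^{k+2}\delta$$
as long as the hypotheses of that lemma hold.

Choose $\alpha$ so that $C^{K+2}\sigma^\alpha\le\sigma^2$ for small $\sigma$. At each step we then have $\varepsilon=O(\sigma^2)$, $\beta\ge\rho^H\sigma/2$, $B_k\le b+1$ and $g_k\le R+k(b+2)$. So the hypotheses do hold throughout. At the end, $B_{K-H+1},\dots,B_K$ lie within $\tau$ of $b$, and $g_{K+1}+2R\le L$.

**Persistence.** The non-surge arrivals are $3\delta_0$-regular on $(-2R,2M]$. Apply Lemma 7(b) with $\Delta=3\delta_0$ to each $k>K$ with $g_k\le M$. Every earlier $\varepsilon_l$ is $O(\sigma^2)$, with a constant that does not depend on $k$. Hence
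$$\varepsilon\le3\delta_0+O(\sigma^2)\le c_*\ell_0\le c_*\beta,$$
and the induction continues.

These blocks $[g_k,f_k)$ have length at least $\ell_0$, and the gaps between them have length at most $3/2$. For $t\in[L,M]$, the window $[t-2R,t]$ therefore contains an interval of length $\ell_0$ that lies within a block. The patients who arrive in its first half have mass at least $\rho\ell_0/4$, and they wait throughout its second half. Thus
$$\int_{t-2R}^tQ(s)\,ds\ge\rho\ell_0^2/8>\delta^2,$$
and $t$ is not calm. ∎

### B.5 Calm times are rare

In the scaled units, patients arrive at rate $\lambda N$, where $\rho/3\le\lambda\le1$. Their masses are independent and at most $2/N$. The mean arriving mass per unit time is within $R\eta=\delta/2$ of $\rho$.

For $\Delta\ge\delta$, apply Chernoff's bound to the intervals whose endpoints lie on a grid of mesh $\Delta/8$. For all large $N$ and all $h\ge1$, this gives
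$$P(\text{arrivals are not }\Delta\text{-regular on a given interval of length }h)\le h\,e^{-2\kappa(\Delta)N}.\tag{8}$$
Here $\kappa(\Delta)>0$ and the threshold for $N$ depend only on $\Delta$. Put $\kappa=\kappa(\delta_0)$ and $M=\lceil e^{\kappa N}\rceil$. Note that $\kappa$ does not depend on $\sigma$.

With $m=\lceil\sigma N\rceil\le2\sigma N$, the probability of a surge is at least
$$e^{-\delta N}\Big(\frac{\lambda\delta N}{m}\Big)^m\ge\exp\Big\{-N\Big(\delta+2\sigma\log\frac{6\sigma}{\rho\delta}\Big)\Big\}.$$
For $\delta=\sigma^\alpha$, the coefficient of $N$ tends to zero with $\sigma$. Fix $\sigma$ so small that Lemma 8 applies and this coefficient is at most $\kappa/4$. This fixes $\delta$, $\eta$ and $L$. From now on, $n$ is large. Since $N\ge n$, all estimates are uniform in $I$.

By (8), the required regularity on $(\delta,L]$ and on $(\delta,2M]$ holds with probability at least $1/2$, independently of the surge. These events concern only patients who arrive after time $0$. They are therefore independent of whether $0$ is calm.

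Return to the original time origin. For an integer $t\ge2R$, let $E_t$ be the event that $t$ is calm and no time in $[t+L,t+M]$ is calm. Lemma 8 gives
$$P(E_t)\ge e^{-\kappa N/2}\,P(t\text{ is calm}).$$
Among any $M$ consecutive integers, at most $L$ of the events $E_t$ can occur. Indeed, if $t$ is the first such integer, all the others are less than $t+L$. So the average of $P(t\text{ is calm})$ over these integers is at most
$$Le^{\kappa N/2}/M\le Le^{-\kappa N/2}\le1/4 .$$

By (8), arrivals fail to be $\delta$-regular on $(t-2R,t]$ with probability at most $1/4$. The event $\int_{t-2R}^tQ(s)\,ds>\delta^2$ thus has average probability at least $1/2$. Each instant lies in at most $2R$ of these windows, so
$$\liminf_{T\to\infty}\frac1T\int_0^TEQ(s)\,ds\ge\frac{\delta^2}{4R}.$$
The number of needy patients is at least $NQ/2$. Hence $\underline J^\pi\ge c_0nI$ with $c_0=\delta^2/(8R)$.

**The matching upper bound.** Return to the original units, and suppose that all visits last at least $s_0$. When nobody waits, each patient present is in service or has finished a visit within the last $2n$ time units. There are at most $I(2+2n/s_0)$ such patients, and each has at most $2R$ work left.

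Let $A[s,t]$ be the total work of the patients who arrive in $[s,t]$. The team works at rate $I$ whenever someone waits. Hence the total remaining work at $t$ is at most
$$2RI(2+2n/s_0)+\sup_{s\le t}\{A[s,t]-I(t-s)\}.$$
After a change of time, the supremum is the workload of an initially empty M/G/1 queue with load $\rho$ and jobs of size at most $2R$. Its mean is at most $R\rho/(1-\rho)$. Each waiting patient has at least $s_0$ work left, and at most $I$ patients are in service. Thus $\overline J^\pi\le CnI$, where $C$ now also depends on $a$ and $s_0$. ∎

## Appendix C Proofs of Theorem 1 and Corollary 4

*Proof of Theorem 1.* Part 1 follows from Theorem 2. First visits carry positive load and $R\ge2$, so $\sum_ci_c\rho_c<R\rho$. Theorem 2 therefore also gives part 2.

For part 3, apply Theorem 3 with $H=R-1$. Take short visits of length $\eta$, a long visit of length one, and rests of length $n$. Choose $\lambda$ to give load $\rho$, and let $n\to\infty$. Only the rests change with $n$, so SF is not safe.

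For part 4, a static rule other than LF ranks $r-1$ ahead of $r$ for some $r\ge2$. Give all patients type $r$ and a deterministic $(1,\eta,n)$-pathway. The rule ranks the long second visit ahead of the first, so it favors late visits. Theorem 3 applies for every $\rho>1/2$. ∎

*Proof of Corollary 4.* Choose $H\ge1$ with $(H+1)\rho>1$. Take $\eta$ from Theorem 3 with $R=H+1$, and take an integer $m\ge1/\eta$. Use $H$ short visits of length $1/m$, rests of length $n$, and a long visit of length one.

Now divide the long visit into $m$ visits of length $1/m$, separated by rests of length zero. Under SF, a patient who finishes one of these pieces outranks every waiting request and continues at once. The schedule is thus an SF schedule of the undivided pathway, with the same number of needy patients at all times. Theorem 3 with $a=0$ gives $\underline J^{\mathrm{SF}}\ge c_0nI$. Theorem 2, applied to the divided pathway, gives $\overline J^{\mathrm{LF}}\le CI$. ∎
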